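\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\def\R{\mathbb{R}} \def\Z{\mathbb{Z}} \def\E{\mathbb{E}} \def\P{\mathbb{P}}
\def\d{\mathrm{d}} \def\bd{\mathbf{d}} \def\fa{\mathfrak{a}} \def\eps{\varepsilon}
\def\Bc{\mathcal{B}} \def\Dc{\mathcal{D}} \def\Ec{\mathcal{E}} \def\Jc{\mathcal{J}}
\def\Kc{\mathcal{K}} \def\Pc{\mathcal{P}} \def\Tc{\mathcal{T}} \def\Wc{\mathcal{W}}
\def\Ml{\mathcal{M}_\lambda}
\DeclareMathOperator{\dist}{dist}
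\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sat}{sat}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step n$^\circ$#1: #2.}}

\title{One moment is enough: closed-loop universal approximation on labelled conditional distributions, with applications to mean field control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study feedbacks for non exchangeable mean field systems that see the population only through a fixed, finite list of moments. They are not dense among operators on labelled conditional distributions, and existing universal approximation theorems let the number of moments go to infinity.

We prove that in closed loop this is unnecessary. For unconstrained controls acting linearly on the drift, and without common noise, a memoryless branch--trunk network fed with a single moment, such as the mean of one coordinate, reproduces the state and control processes of any Lipschitz full-information feedback. The approximation is uniform over compact sets of initial laws. With common noise, the same holds if some controllable function of the moments is insensitive to that noise, and it fails if the noise spans all the moments. For elliptic, fully actuated dynamics with a constant common volatility of full rank, the minimal number of label-independent moments is exactly two, in every dimension.

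As an application, a training loss with a fixed number of moments has the same infimum as the full-information control problem, for every training measure and without convexity. This applies to the continuous-time objective of the Deep Graphon algorithm of Mekkaoui, Pham and Warin.
\end{abstract}

\section{Introduction}

\paragraph*{Motivation.}
A heterogeneous population is described by the joint law of a label $u\in I=[0,1]$ and a state $x\in\R^d$. This law belongs to
\[
\Ml:=\{\mu\in\Pc_2(I\times\R^d):\ \mathrm{pr}_1\sharp\mu=\lambda\},
\]
where $\lambda$ is Lebesgue measure. A feedback that is optimal from every initial law, or under common noise, depends in general on the whole of $\mu$. Mekkaoui, Pham and Warin \cite{MPW} propose to learn it with the DeepONetCyl architecture
\begin{equation}\label{eq:net}
a(t,u,x,\Phi(\mu))=\sum_{k=1}^r\Tc_k(u,x)\,\Bc_k(t,\Phi(\mu)),\qquad
\Phi(\mu)=(\langle\varphi_1,\mu\rangle,\dots,\langle\varphi_J,\mu\rangle),
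\end{equation}
where the trunks may also depend on time. Their approximation theorem lets the features $\varphi_j$ and their number $J$ depend on the accuracy. Their Deep Graphon algorithm uses at most four moments of $|x|$, which ignore the labels. It is then natural to ask how many moments a controller needs, and which ones.

\paragraph*{Operators and closed loops.}
For the approximation of operators, no fixed list is enough. Let $U$ be uniform and let $N$ be an independent standard Gaussian variable. The laws of $(U,U+N)$ and $(U,1-U+N)$ have the same state marginal, yet the graphon interaction $\int e^{-uv}y\,\mu(\d v,\d y)$ tells them apart. No network based on moments of the state can approximate this interaction.

A feedback, however, acts on the population that it observes. If every agent adds a drift $\psi(u,x)$, the velocity of the mean changes by $\langle\psi,\mu\rangle$. A controller can thus write any statistic of $\mu$ into the fine digits of the mean. Using this channel is not immediate. The feedback \eqref{eq:net} has no memory and does not see velocities. The mean must move as the optimal control dictates, so the paths of different populations cross. Finally, a continuous feedback always leaves some populations undecided between two messages. We show that all three difficulties can be overcome at an arbitrarily small cost.

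\paragraph*{Our main contributions.}
\begin{enumerate}
\item We prove a universal approximation theorem in closed loop, with \emph{fixed} features (Theorem \ref{thm:main}). It requires one scalar function of the moments which the control can move and the common noise cannot. For instance, if $\d X_t=(\beta(U,X_t,\mu_t)+\alpha_t)\d t+\d W_t$, any single nonconstant real analytic feature $\varphi(x)$ with bounded Hessian is enough.
\item We prove a converse (Theorem \ref{thm:obstruction}). The two theorems give necessary and sufficient conditions for one feature and for linear features, and the exact minimal number of moments under additive common noise (Corollary \ref{cor:sharp}).
\item We show that these features lose nothing in optimal control, even if the problem is nonconvex and has no continuous optimal feedback (Theorem \ref{thm:control}).
\end{enumerate}

\paragraph*{Related work.}
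Cylindrical approximation theorems on spaces of measures are proved in \cite{PW,MPW}, and in \cite{AHR} for conditional laws under common noise. In such results the features grow richer as the error decreases. Exact reductions to finitely many moments are known for polynomial models \cite{BHLPP}. Dayan{\i}kl{\i}, Lauri\`ere and Zhang \cite{DLZ} train feedbacks on a finite-dimensional summary of the law. They point out the resulting information gap and ask when it can be closed \cite[Remark 3.6]{DLZ}. Their feedbacks obey a prescribed Lipschitz bound. For the features in Corollary \ref{cor:sharp}, we answer the question when that bound is left free and the initial law may be random. To our knowledge the results are new for exchangeable systems as well.

Several ideas in the proofs come from elsewhere. Signalling through the state goes back to Witsenhausen \cite{Wit}, and hiding information in the fine digits of a control to Bismut \cite{Bis}. Oscillating inputs are used to extract information from an output in \cite{Cor,CJMMR}, and to stabilize by static output feedback in \cite{Sut}. Those works concern stabilization or estimation in finite dimension. Lemma \ref{lem:pulse} is a Lie bracket argument from ensemble control \cite{LK,ABS}. Our shifted coverings come from the superposition theorems of Kolmogorov and Ostrand \cite{Kol,Ost}. The main new tool is the phase-locking Lemma \ref{lem:lock}, which makes one real number serve as sensor and memory at once.

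\paragraph*{Outline of the paper.}
Section \ref{sec:approx} states and proves the approximation theorem. Section \ref{sec:noise} contains the converse, and Section \ref{sec:control} the application to control. Auxiliary results are proved in the appendices.

\paragraph*{Notations.}
\begin{itemize}
\item For $\mu\in\Ml$ we write $\mu(\d u,\d x)=\lambda(\d u)\mu^u(\d x)$, $\langle h,\mu\rangle=\int h\,\d\mu$, $|h|_\mu^2=\langle|h|^2,\mu\rangle$ and $\|\mu\|^2=\langle|x|^2,\mu\rangle$.
\item Continuity and compactness in $\Ml$ refer to the Wasserstein distance $\Wc_2$. We also use $\bd(\mu,\nu)^2=\int_I\Wc_2(\mu^u,\nu^u)^2\,\d u\ge\Wc_2(\mu,\nu)^2$. Both distances make $\Ml$ a Polish space, so they have the same Borel sets.
\item The simplex of $\R^n$ is $\Delta_n$, with vertices $\mathbf e_1,\dots,\mathbf e_n$. The constant $c$ may change from line to line.
\end{itemize}

\section{Closed-loop approximation of conditional mean field feedbacks}\label{sec:approx}

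Let $W$ and $W^0$ be independent Brownian motions, independent of $(U,X_0)\sim\mu\in\Ml$. The common noise $W^0$ has dimension $d_0\ge0$, and $\E^0$ is the conditional expectation given $W^0$. A control is an $\R^q$-valued process $\alpha$, progressively measurable for the filtration of $(U,X_0,W,W^0)$, with $\|\alpha\|^2:=\E\int_0^T|\alpha_t|^2\d t<\infty$. The state $X=X^\alpha$ solves
\begin{equation}\label{eq:state}
\d X_t=[\beta(t,U,X_t,\mu_t)+C(U)\alpha_t]\,\d t+\sigma(U,X_t,\mu_t)\,\d W_t+\sigma^0(U,X_t,\mu_t)\,\d W^0_t,
\end{equation}
where $\mu_t\in\Ml$ is the law of $(U,X_t)$ given $W^0$.

A Borel map $h(t,u,x,\mu)$ is called \emph{regular} if it is continuous in $(t,x,\mu)$ for each $u$, if $h(\cdot,\cdot,0,\lambda\otimes\delta_0)$ is bounded, and if
\[
|h(t,u,x,\mu)-h(t,u,x',\mu')|\le c\,(|x-x'|+\bd(\mu,\mu')).
\]
By Lemma \ref{lem:cont}, the interaction $\int G(u,v)y\,\mu(\d v,\d y)$ is regular for every bounded Borel graphon $G$. The next assumption is in force throughout.

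\begin{Assumption}\label{ass:standing}
The maps $\beta,\sigma,\sigma^0$ are regular, $C$ is Borel, and $C,\sigma,\sigma^0$ are bounded. The feature map $\varphi:I\times\R^d\to\R^J$, $J\ge1$, is Borel and $C^2$ in $x$, and $\varphi(\cdot,0)$, $\partial_x\varphi(\cdot,0)$, $\partial_x^2\varphi$ are bounded.
\end{Assumption}

We call $\sigma$ \emph{elliptic} if $\sigma\sigma^\top\ge c\,\mathrm{Id}$ for some $c>0$. This is assumed only where stated.

Two solutions with the same label satisfy $\bd(\mu_t,\mu_s')^2\le\E^0|X_t-X_s'|^2$. Hence the usual Picard iteration solves \eqref{eq:state}, and Gronwall's lemma gives
\begin{gather}
\E\sup_t|X_t|^2+\delta^{-1}\,\E\sup_{t\le s\le t+\delta}|X_s-X_t|^2\le c\,(1+\|\mu\|^2+\|\alpha\|^2),\label{eq:apriori}\\
\E\sup_t|X^\alpha_t-X_t^{\alpha'}|^2\le c\,\|\alpha-\alpha'\|^2.\label{eq:stab}
\end{gather}
Likewise, a regular $\R^q$-valued feedback $\fa$ has a unique closed-loop state $X^\fa$ and control $\alpha^\fa$. The \emph{defect} of a control $\alpha$ with respect to $\fa$ is
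\[
\Dc_\fa(\mu,\alpha):=\E\int_0^T|\alpha_t-\fa(t,U,X^\alpha_t,\mu^\alpha_t)|^2\,\d t .
\]
Since $X^\alpha$ solves the closed-loop equation of $\fa$ with the extra drift $C(\alpha-\fa)$, we have
\begin{equation}\label{eq:defect}
c^{-1}\Dc_\fa(\mu,\alpha)\le\|\alpha-\alpha^\fa\|^2\le c\,\Dc_\fa(\mu,\alpha),
\end{equation}
where $c$ depends on $\fa$ only through its Lipschitz constant.

\subsection{Neural network approximation with fixed features}

A \emph{moment feedback} is a bounded Borel map $a(t,u,x,\phi)$, uniformly Lipschitz in $(x,\phi)$, evaluated at $\phi=\Phi(\mu):=\langle\varphi,\mu\rangle$. The map $\Phi$ is continuous, and $\bd$-Lipschitz on bounded sets. So $a$ becomes a regular feedback after multiplication by a Lipschitz cut-off in $\|\mu\|$, equal to one on $\{\|\mu\|\le R\}$. By \eqref{eq:apriori}, the cut-off is active with probability $O(R^{-2})$. Thus $a$ has a unique closed loop $(X^a,\alpha^a)$, and $\alpha^a$ is a limit of controls of regular feedbacks.

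A \emph{network} is a moment feedback of the form \eqref{eq:net}, where $\Tc_k$ and $\Bc_k$ are feedforward $\tanh$ networks with values in $\R^q$ and $\R$. For two feedbacks started from the same law $\mu$, set
\[
\Ec(\mu;a,\fa):=\E\Big[\sup_t|X^a_t-X^\fa_t|^2+\int_0^T|\alpha^a_t-\alpha^\fa_t|^2\,\d t\Big].
\]
This is $\bd$-continuous in $\mu$ for regular feedbacks, and so it is Borel in all cases. A \emph{training measure} is a probability $\rho$ on $\Ml$ with $\int\|\mu\|^2\rho(\d\mu)<\infty$.

\begin{Definition}
The feature map $\varphi$ is \emph{universal} if, for every regular feedback $\fa$, compact set $\Kc\subset\Ml$, training measure $\rho$ and $\eps>0$, there is a network $a$ with
\[
\sup_{\mu\in\Kc}\Ec(\mu;a,\fa)+\int_{\Ml}\Ec(\mu;a,\fa)\,\rho(\d\mu)\le\eps .
\]
\end{Definition}

Put $\mathcal L\varphi_j=\beta\cdot\partial_x\varphi_j+\frac12(\sigma\sigma^\top+\sigma^0\sigma^{0\top}):\partial_x^2\varphi_j$, and view $\partial_x\varphi$ as a $J\times d$ matrix. It\^o's formula gives
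\begin{equation}\label{eq:moments}
\d\Phi(\mu_t)=\E^0[\mathcal L\varphi+\partial_x\varphi\,C\alpha_t]\,\d t+\Sigma(\mu_t)\,\d W_t^0,\qquad
\Sigma(\mu):=\langle\partial_x\varphi\,\sigma^0(\cdot,\mu),\mu\rangle\in\R^{J\times d_0}.
\end{equation}

\begin{Assumption}\label{ass:carrier}
There is $F\in C^2(\R^J)$ with the following properties, where
\[
\gamma(u,x,\phi):=C(u)^\top\partial_x\varphi(u,x)^\top\nabla F(\phi).
\]
\begin{enumerate}
\item[(1)] $\Sigma(\mu)^\top\nabla F(\Phi(\mu))=0$ for every $\mu\in\Ml$.
\item[(2)] For almost every $u$ and all $\phi$, the set $\{x:\gamma(u,x,\phi)=0\}$ is empty. If $\sigma$ is elliptic, we only ask that it be Lebesgue null.
\end{enumerate}
\end{Assumption}

\begin{Theorem}\label{thm:main}
Under Assumption \ref{ass:carrier}, the feature map $\varphi$ is universal.
\end{Theorem}

\begin{Remark}
Without common noise, (1) is void. One may then take $J=1$, $F(\phi)=\phi$ and $\varphi(u,x)=e\cdot x$, for any vector $e$ such that $C(u)^\top e\ne0$ almost everywhere. The mean of one controlled coordinate is therefore universal, even for deterministic or underactuated dynamics.
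\end{Remark}

\subsection{Two lemmas on scalar differential equations}\label{sec:cell}

In this subsection $\Theta$ is a compact metric space, $\Pc$ is a normed space, and $\psi\mapsto z_\psi$ is a linear map from $\Pc$ to $C(\Theta)$. We assume that the functions $z_\psi$ separate the points of $\Theta$, and that
\[
z_{\psi_0}\ge\underline z>0\quad\text{for some }\psi_0\in\Pc\text{ with }\|\psi_0\|\le1 .
\]
Later, $\theta\in\Theta$ will be the hidden state of the population and $y$ the observed scalar, magnified. The number $z_\psi(\theta)$ will be the velocity given to $y$ by the control $\psi$. A map of $(s,y)$ is \emph{admissible} if it is bounded, Borel, uniformly Lipschitz in $y\in\R$, and takes values in a finite-dimensional space.

The first lemma moves $y$ by any prescribed function of the hidden state.

\begin{Lemma}[Pulses]\label{lem:pulse}
Let $w,g\in C(\Theta)$ and $\eps>0$. There are $\eps_0>0$ and an admissible $p:[0,1]\times\R\to\Pc$ such that, for all $\theta\in\Theta$ and all absolutely continuous $y$,
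\[
|\dot y-w(\theta)-z_{p(s,y)}(\theta)|\le\eps_0\ \text{ a.e. on }[0,1]\quad\Longrightarrow\quad|y(1)-y(0)-g(\theta)|\le\eps .
\]
\end{Lemma}

\begin{proof}
Let $\mathfrak s$ be the span of the vector fields $\partial_y$, $\cos y\,\partial_y$ and $\sin y\,\partial_y$. It is a Lie algebra, and it is spanned by its brackets. Each $V\in C(\Theta;\mathfrak s)$ generates a flow $e^{tV}$ on $\R\times\Theta$ that fixes $\theta$. Let $\mathcal G$ be the uniform closure of the set of finite compositions of maps $e^{z_\psi b}$, with $\psi\in\Pc$ and $b\in\mathfrak s$. The elements of $\mathcal G$ commute with $y\mapsto y+2\pi$. They are therefore uniformly continuous, and $\mathcal G$ is stable under composition.

The set $\mathfrak g=\{V\in C(\Theta;\mathfrak s):e^{tV}\in\mathcal G\text{ for all }t\in\R\}$ is closed and stable under scalar multiplication. It is stable under sums and brackets by the Lie--Trotter and commutator product formulas. These formulas converge uniformly in $(y,\theta)$, because the fields range over a bounded subset of $\mathfrak s$. Consequently
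\[
\mathcal Z=\{z\in C(\Theta):zb\in\mathfrak g\text{ for all }b\in\mathfrak s\}
\]
is a closed subspace containing every $z_\psi$. It is an algebra, since $[zb,z'b']=zz'[b,b']$ and the brackets span $\mathfrak s$. It separates points and contains a positive function, so $\mathcal Z=C(\Theta)$ by the Stone--Weierstrass theorem.

In particular the translation $y\mapsto y+(g-w)(\theta)$ belongs to $\mathcal G$. So there is an admissible $p^0$, piecewise constant in $s$, such that the time-one map of $\dot y=z_{p^0(s,y)}(\theta)$ is within $\eps/2$ of this translation. Set $p(s,y)=Rp^0(Rs,y)$ for $s\le1/R$ and $p=0$ afterwards, and let $\eps_0\le1$. By Gronwall's lemma in the time variable $Rs$, the displacement on $[0,1/R]$ is within $\eps/2+O(1/R)$ of $(g-w)(\theta)$. The displacement on $[1/R,1]$ is within $\eps_0+O(1/R)$ of $w(\theta)$. Take $R$ large and $\eps_0$ small.
\end{proof}

Pulses require large controls, so they can only be used for a small fraction of the time. During the remaining time, the position of $y$ alone must indicate which action to play.

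\begin{Lemma}[Phase locking]\label{lem:lock}
Let $\eta\in(0,1)$, let $O_1,\dots,O_n$ be an open cover of $\Theta$, and let $w_1,\dots,w_n\in C(\Theta)$. Let $\kappa_1,\dots,\kappa_n$ be distinct rationals such that $|w_i-\kappa_i|\le\eta\underline z/4$ on $O_i$. There are $\Pi,\eps_0>0$ and admissible maps $\omega:[0,\Pi)\times\R\to\Delta_n$ and $p:[0,\Pi)\times\R\to\Pc$ with the following properties.
\begin{enumerate}
\item[(a)] $\int_0^\Pi\sup_y\|p(s,y)\|^2\,\d s\le3\eta\Pi$.
\item[(b)] Let $\theta\in\Theta$, and let $y$ be any absolutely continuous function with
\begin{equation}\label{eq:cell}
\Big|\dot y-\sum_i\omega_i(s,y)w_i(\theta)-z_{p(s,y)}(\theta)\Big|\le\eps_0\quad\text{a.e. on }[0,\Pi].
\end{equation}
Then, outside a set of times of measure at most $4\eta\Pi$, $\omega(s,y(s))$ is a vertex $\mathbf e_i$ such that $\theta\in O_i$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\step{1}{Shifted coverings}
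Choose continuous functions $\chi_i:\Theta\to[0,1]$, vanishing outside $O_i$, with $\max_i\chi_i=1$. Fix an integer $Q\ge n/\eta$. For $1\le j\le Q$, put
\[
\Theta_i^j=\{\chi_i\ge j/Q\}\cap\bigcap_{l<i}\{\chi_l\le(j-1)/Q\}\subset O_i .
\]
For each $j$ these are $n$ disjoint compact sets. A point $\theta$ lies in one of them unless some $\chi_l(\theta)$ belongs to $((j-1)/Q,j/Q)$. For a given $\theta$, this happens for at most $n$ values of $j$. By Tietze's theorem, there is $g^j\in C(\Theta)$ equal to $\kappa_i$ on $\Theta_i^j$ for every $i$.

\step{2}{Choice of the parameters}
Let $\kappa_*>0$ be a lower bound for $|\kappa_i-\kappa_l|$, $i\ne l$. Apply Lemma \ref{lem:pulse} to $w_1$ and $g^j$ with accuracy $\kappa_*/10$. This gives maps $p^1,\dots,p^Q$, bounded by some $R_0$, and a common tolerance $\eps_0\le\min(1,\eta\underline z/4)$.

As the $\kappa_i$ are rational, there is a positive $\tau\in\pi\mathbb Q$ with $\pi/(\kappa_i-\kappa_l)\in\tau\Z$ for all $i\ne l$. Choose $\delta\in(0,\tau/4]$ so small that, with $\ell:=\kappa_*\delta/10$,
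\begin{equation}\label{eq:delta}
2\delta(1+R_0^2)\le\eta\tau,\qquad\ell\le1/10,\qquad2\ell\le\eta\underline z\tau/4 .
\end{equation}
Next choose $R_1$ with $R_1\underline z\sin(2\ell)\ge\|w_1\|_\infty+1+\pi$. Then choose a multiple $P$ of $\tau$ with $\eta P\ge1+R_1^2$ and $\kappa_iP\in2\pi\Z$ for all $i$. Finally fix an integer $L\ge1/\eta$, and set $\Pi=QL(P+1)$.

\step{3}{Construction}
Divide $[0,\Pi)$ into $Q$ blocks, each made of $L$ cycles. A cycle is a \emph{reset} of length $1$ followed by a \emph{run} of length $P$. During a reset we take
\[
\omega=\mathbf e_1,\qquad p=-R_1\sin(y)\,\psi_0 .
\]
In a run of block $j$, measure the time $s\in[0,P]$ from the start of the run. Split each interval $[k\tau,(k+1)\tau]$ into a \emph{pulse} of length $\delta$, a \emph{cruise} of length $\tau-2\delta$, and a second pulse. On a pulse starting at $s_0$ we take
\[
\omega=\mathbf e_1,\qquad p=p^j\big((s-s_0)/\delta,\ y/\delta\big).
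\]
On a cruise, let \emph{lane $i$} be the set $\{y:\dist(y-\kappa_is,\pi\Z)\le4\ell\}$. For $i\ne l$,
\[
\dist((\kappa_i-\kappa_l)s,\pi\Z)\ge\kappa_*\dist(s,\tau\Z)\ge10\ell,
\]
so distinct lanes are at least $2\ell$ apart. We take $\omega=\mathbf e_i$ on lane $i$ and interpolate linearly in $y$ between lanes. With $\sat$ the projection onto $[-1,1]$, we set
\[
p(s,y)=-\eta\sum_i\omega_i(s,y)\,\sat\Big(\frac{\sin(y-\kappa_is)}{\sin\ell}\Big)\,\psi_0 .
\]
These maps are admissible. The integral in (a) over one cycle is at most $R_1^2+P(2\delta R_0^2/\tau+\eta^2)\le3\eta P$, which proves (a).

\step{4}{Locking within a block}
Let $y$ satisfy \eqref{eq:cell}, and consider a block $j$ such that $\theta\in\Theta_i^j$ for some $i$. During a run, write
\[
\xi=y-\kappa_is,\qquad r_+=\dist(\xi,2\pi\Z),\qquad r_-=\dist(\xi,\pi+2\pi\Z).
\]
Lemma \ref{lem:pulse}, applied to $y(s_0+\delta\,\cdot)/\delta$, shows that the values of $\xi$ at the two ends of a pulse differ by at most $\ell$. On a cruise, while $y$ is in lane $i$,
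\[
\big|\dot\xi+\eta z_{\psi_0}(\theta)\sat(\sin\xi/\sin\ell)\big|\le|w_i(\theta)-\kappa_i|+\eps_0\le\eta\underline z/2 .
\]
Thus $r_+$ decreases at speed at least $\eta\underline z/2$ when it lies in $[\ell,4\ell]$. Similarly, $r_-$ increases at speed at least $\eta\underline z/2$ when it lies in $[\ell,4\ell]$.

Suppose that $r_+(k\tau)\le2\ell$. Then $r_+\le3\ell$ at the start of the cruise, and hence throughout it. At its end $r_+\le\ell$, by the last inequality in \eqref{eq:delta}. So $r_+((k+1)\tau)\le2\ell$. The same argument in reversed time shows that $r_-((k+1)\tau)\le2\ell$ implies $r_-\le3\ell$ on the cruise and $r_-(k\tau)\le2\ell$.

Call a cycle \emph{locked} if its run satisfies $r_+(0)\le2\ell$ or $r_-(P)\le2\ell$. By forward or backward induction on $k$, the path $y$ stays in lane $i$ during every cruise of a locked cycle.

We claim that at most one cycle of the block is not locked. Note that $\xi=y$ modulo $2\pi$ at both ends of a run. During a reset, and modulo $2\pi$, we have $\dot y\le-\pi$ on $[2\ell,\pi-2\ell]$ and $\dot y\ge\pi$ on $[-\pi+2\ell,-2\ell]$. So if a run ends with $r_->2\ell$, the next one starts with $r_+\le2\ell$. That run ends with $r_+\le2\ell$, and hence again with $r_->2\ell$. All the cycles of the block that follow an unlocked cycle are therefore locked, which proves the claim.

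The exceptional times in (b) are contained in at most $n$ entire blocks, one cycle of each other block, the resets and the pulses. Their proportion is at most $n/Q+1/L+1/P+2\delta/\tau\le4\eta$.
\end{proof}

\subsection{Proof of the closed-loop approximation theorem}

We make three successive approximations, and use that $\sqrt\Ec$ satisfies the triangle inequality.

\step{1}{Reduction to a bounded feedback}
Let $\fa^R$ be the projection of $\fa$ onto the ball of radius $R$. By \eqref{eq:stab} and \eqref{eq:defect},
\[
\Ec(\mu;\fa^R,\fa)\le c\,\E\int_0^T|\alpha_t^\fa|^2\,1_{\{|\alpha^\fa_t|>R\}}\,\d t ,
\]
with $c$ independent of $R$. The right side is at most $c(1+\|\mu\|^2)$. It tends to zero uniformly on compact sets, by Lemma \ref{lem:compact}(1) applied with the drift $\beta+C\fa$ and zero control. We may therefore assume that $\fa$ is bounded.

Put $M=2T\|\fa\|_\infty^2+12T$. In Steps 2 to 4 we construct a moment feedback $a$ whose control satisfies
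\begin{equation}\label{eq:energy}
\int_0^T|\alpha_t|^2\,\d t\le M\quad\text{a.s.}
\end{equation}
from every initial law. By \eqref{eq:stab}, $\Ec(\mu;a,\fa)$ is then bounded by a constant independent of $\mu$, $a$ and $\Kc$. After enlarging $\Kc$ to make $\rho(\Ml\setminus\Kc)$ small, it is enough to make $\Dc_\fa(\mu,\alpha^a)$ small uniformly on $\Kc$.

\step{2}{The observed scalar and its responses}
Fix a small $\eta>0$. Let $\Kc''\subset\Kc'$ be the compact sets given by Lemma \ref{lem:compact} for $\Kc$, $M$ and $\eta$. Put
\[
\Theta=[0,T]\times\Kc'',\qquad\Theta'=[0,T]\times\Kc',\qquad\theta_t=(t,\mu_t).
\]
Let $\Pc$ be the space of finite sums of products $\Tc(u,x)\Bc(t,\phi)$, with the supremum norm. Here $\Tc$ is $\R^q$-valued, bounded, Borel and uniformly Lipschitz in $x$, and $\Bc$ is bounded and Lipschitz. For $\psi\in\Pc$ and $\theta=(t,\mu)$, define
\begin{align*}
z_\psi(\theta)&=\big\langle\gamma(\cdot,\Phi(\mu))\cdot\psi(t,\cdot,\Phi(\mu)),\,\mu\big\rangle,\\
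D(\theta)&=\nabla F(\Phi(\mu))\cdot\langle\mathcal L\varphi(t,\cdot,\mu),\mu\rangle+\tfrac12\Sigma\Sigma^\top(\mu):\nabla^2F(\Phi(\mu)).
\end{align*}
These functions are continuous by Lemma \ref{lem:cont}. By \eqref{eq:moments} and Assumption \ref{ass:carrier}(1), the process $m_t=F(\Phi(\mu_t))$ is absolutely continuous, with
\begin{equation}\label{eq:m}
\dot m_t=D(\theta_t)+\E^0[\gamma(U,X_t,\Phi(\mu_t))\cdot\alpha_t].
\end{equation}

We check the hypotheses of Section \ref{sec:cell}. Replacing $\nabla F$ outside $\Phi(\Kc')$ by a bounded Lipschitz extension turns $\gamma/\sqrt{1+|x|^2}$ into an element of $\Pc$. Let $\psi_0$ be a positive multiple of it with norm at most one. For $\mu\in\Kc''$ we have $\gamma(\cdot,\Phi(\mu))\ne0$ $\mu$-a.e. So $z_{\psi_0}$ has a positive minimum $\underline z$ on $\Theta$.

Suppose now that all the $z_\psi$ agree at two points $(t,\mu)$ and $(t',\mu')$ of $\Theta$. Taking $\psi=\Bc\psi_0$ gives $t=t'$ and $\Phi(\mu)=\Phi(\mu')=:\phi$. Taking $\psi=\Tc$ shows that the vector measures $\gamma(\cdot,\phi)\mu$ and $\gamma(\cdot,\phi)\mu'$ coincide. Both $\mu$ and $\mu'$ are carried by $\{\gamma(\cdot,\phi)\ne0\}$, so $\mu=\mu'$.

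\step{3}{The oscillating feedback}
To a point $\theta^i=(t^i,\mu^i)\in\Theta$ associate
\[
A_i=\fa(t^i,\cdot,\cdot,\mu^i)\in\Pc,\qquad w_i=D+z_{A_i},\qquad E_i(t,\mu)=|A_i-\fa(t,\cdot,\cdot,\mu)|_\mu^2 .
\]
The set $O_i=\{\theta\in\Theta:E_i(\theta)<\eta,\ |w_i(\theta)-w_i(\theta^i)|<\eta\underline z/8\}$ is an open neighbourhood of $\theta^i$. Choose $\theta^1,\dots,\theta^n$ so that these sets cover $\Theta$, and choose distinct rationals $\kappa_i$ within $\eta\underline z/8$ of $w_i(\theta^i)$.

Let $\Pi,\eps_0,\omega,p$ be given by Lemma \ref{lem:lock}, and extend $\omega$ and $p$ periodically in $s$. Let $\tilde F$ be Lipschitz and equal to $F$ on $\Phi(\Kc')$. For $0<h\le T/\Pi$, define
\begin{equation}\label{eq:feedback}
a(t,u,x,\phi)=\sum_{i=1}^n\omega_i\Big(\frac th,\frac{\tilde F(\phi)}h\Big)A_i(u,x)+p\Big(\frac th,\frac{\tilde F(\phi)}h\Big)(t,u,x,\phi).
\end{equation}
This is a moment feedback. By Lemma \ref{lem:lock}(a),
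\begin{equation}\label{eq:probe}
\int_0^T\sup_y\|p(t/h,y)\|^2\,\d t\le6\eta T,
\end{equation}
so \eqref{eq:energy} holds and Lemma \ref{lem:compact} applies to the closed loop.

\step{4}{Estimate of the defect}
The map $p$ is bounded in a finite-dimensional space, and $\Theta'$ is compact. So there is $r>0$ such that moving $\theta$ by at most $r$ within $\Theta'$ changes each $E_i(\theta)$ by at most $\eta$, and changes $\sum_i\omega_i(s,y)w_i(\theta)+z_{p(s,y)}(\theta)$ by at most $\eps_0$ for all $(s,y)$.

Start from $\mu\in\Kc$ and cut $[0,T]$ into periods of length $h\Pi$, with a possible remainder. Call a full period \emph{good} if the path $\theta_t$ on it lies in $\Theta'$, has diameter at most $r$, and meets $\Theta$. By \eqref{eq:apriori}, the diameter on a given period exceeds $r$ with probability $O(h)$. By Lemma \ref{lem:compact}, the expected time outside good periods is thus at most $\eta T+\eta+O(h)$, uniformly on $\Kc$.

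Fix a realization of $W^0$ and a good period starting at $t_0$. Let $\theta\in\Theta$ be a point of the path on that period. By \eqref{eq:m} and the choice of $r$, the function $y(s)=m_{t_0+hs}/h$ satisfies \eqref{eq:cell}. So, outside a fraction $4\eta$ of the period, the first term of \eqref{eq:feedback} equals some $A_i$ with $\theta\in O_i$, and then $E_i(\theta_t)\le2\eta$. At all other times this term differs from $\fa$ by at most $2\|\fa\|_\infty$. Together with \eqref{eq:probe}, this gives
\[
\sup_{\mu\in\Kc}\Dc_\fa(\mu,\alpha^a)\le12\eta T+4\eta T+8\|\fa\|_\infty^2\big(5\eta T+\eta+O(h)\big).
\]
We choose $\eta$ small, and then $h$ small.

\step{5}{Passage to networks}
The feedback \eqref{eq:feedback} is now fixed. It is a finite sum $\sum_k\Tc_k(u,x)\Bc_k(t,\phi)$ whose factors are bounded, Borel, and uniformly Lipschitz in $x$ and $\phi$. Mollify the factors in $u$ and $t$. Then approximate them on growing compact sets by $\tanh$ networks \cite{Hor}, with a last $\tanh$ layer to keep a uniform bound. We obtain uniformly bounded networks $a^N$ such that $a^N(t,u,\cdot)\to a(t,u,\cdot)$ locally uniformly, for almost every $(t,u)$.

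Since $U\sim\lambda$, estimate \eqref{eq:apriori} yields
\[
\delta_N:=\E\int_0^T|a^N-a|^2\big(t,U,X_t^{a^N},\Phi(\mu_t^{a^N})\big)\,\d t\longrightarrow0,
\]
uniformly over bounded sets of initial laws. Stop the closed loops of $a^N$ and $a$ when $\|\mu_t\|$ reaches $R$ for one of them. Before that time $a$ is Lipschitz in $(x,\mu)$. Gronwall's lemma and \eqref{eq:stab} give
\[
\Ec(\mu;a^N,a)\le c_R\,\delta_N+c\,(1+\|\mu\|^2)R^{-2}.
\]
Hence $\Ec(\cdot\,;a^N,a)\to0$ uniformly on bounded sets. It is uniformly bounded, so it also tends to zero in $L^1(\rho)$. This proves Theorem \ref{thm:main}. \qed

\section{Common noise and the minimal number of moments}\label{sec:noise}

The construction above stores information in a direction that the common noise leaves untouched. If the noise reaches every direction, no construction can succeed.

\begin{Theorem}\label{thm:obstruction}
Suppose that $\sigma$ is elliptic and that $\rank\Sigma(\mu^*)=J$ for some $\mu^*\in\Ml$. There are a bounded regular feedback $\fa$, two laws $\mu^\pm\in\Ml$ and a constant $c_0>0$ such that every moment feedback $a$ satisfies
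\[
\Dc_\fa(\mu^+,\alpha^a)+\Dc_\fa(\mu^-,\alpha^a)\ge c_0 .
\]
In particular, by \eqref{eq:defect}, $\varphi$ is not universal.
\end{Theorem}

\begin{proof}
\step{1}{Two populations with the same moments}
The process $Z_t=(X_t-X_0,\Phi(\mu_t)-\Phi(\mu_0))$ has diffusion matrix $A=\Lambda\Lambda^\top$, where
\[
\Lambda(u,x,\mu)=\begin{pmatrix}\sigma(u,x,\mu)&\sigma^0(u,x,\mu)\\0&\Sigma(\mu)\end{pmatrix}.
\]
The matrices $A(u,x,\mu^*)$ are bounded and uniformly positive definite. Let $\eps_1$ be the corresponding constant in Lemma \ref{lem:occupation}. As $\Sigma$ is $\bd$-Lipschitz on bounded sets, there is $r>0$ such that
\[
|A(u,x',\mu)-A(u,x,\mu^*)|\le\eps_1\quad\text{if }|x'-x|\le r\text{ and }\bd(\mu,\mu^*)\le2r .
\]

Convolve $\mu^*$ in $x$ with a small Gaussian, to get $\nu$ with $\bd(\nu,\mu^*)\le r/2$. The functions $h\in L^\infty(\nu)$ with $\int h(u,\cdot)\,\d\nu^u=0$ for almost every $u$ form an infinite-dimensional space. So some nonzero such $h$ also satisfies $\langle h\varphi,\nu\rangle=0$. After scaling $h$ down, the measures $\mu^\pm=(1\pm h)\nu$ are distinct elements of $\Ml$ with
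\[
\mu^\pm\ge\nu/2,\qquad\bd(\mu^\pm,\mu^*)\le r,\qquad\Phi(\mu^+)=\Phi(\mu^-)=:\phi_0 .
\]
Fix a unit vector $e\in\R^q$. Choose $r'\in(0,r]$ and a $\Wc_2$-Lipschitz feedback $\fa=\fa(\mu)$ such that $|\fa|\le1$ and $\fa(\mu)=\pm e$ when $\Wc_2(\mu,\mu^\pm)\le r'$.

\step{2}{Localization}
Let $a$ be a moment feedback and let $\Dc^\pm$ be the two defects. We may assume $\Dc^\pm\le1$. Start from $\mu^\pm$ and let $b$ be the drift of $Z$. Let $\vartheta$ be the first time at which $|X_t-X_0|\ge r$, or $\bd(\mu_t,\mu^\pm)\ge r'$, or $\int_0^t|b_s|^2\d s\ge\eps_1$. Before $\vartheta$, equation \eqref{eq:moments} gives $|b_t|^2\le c(1+|X_t|^2+|\alpha_t|^2+\E^0|\alpha_t|^2)$. Also $\E\int_0^\tau|\alpha_t|^2\d t\le2\tau+2\Dc^\pm$ for $\tau\le T$. By \eqref{eq:apriori} and Markov's inequality,
\[
\P(\vartheta<\tau)\le c_1(\tau+\Dc^\pm),
\]
where $c_1$ does not depend on $a$ or $\tau$.

\step{3}{An agent cannot tell the populations apart}
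For each $(u,x)$, the two sets
\[
B^\pm_{u,x}=\{(t,z)\in[0,\tau]\times\R^{d+J}:\ \pm\,e\cdot a(t,u,(x,\phi_0)+z)\le0\}
\]
cover $[0,\tau]\times\R^{d+J}$. The integrand of $\Dc^\pm$ is at least one when $t<\vartheta$ and $(t,Z_t)\in B^\pm_{U,X_0}$.

Let $G_{u,x}$ be the space-time occupation measure on $[0,\tau]$, normalized to mass one, of a Brownian motion with covariance $A(u,x,\mu^*)$. Continue $Z$ after $\vartheta$ with zero drift and volatility $\Lambda(U,X_0,\mu^*)$. Lemma \ref{lem:occupation}, applied conditionally on $(U,X_0)$, gives
\[
\Dc^\pm/\tau\ge\int G_{u,x}(B^\pm_{u,x})\,\mu^\pm(\d u,\d x)-\tfrac1{10}-c_1(\tau+\Dc^\pm).
\]
Since $\mu^\pm\ge\nu/2$, the two integrals add up to at least $1/2$. Fix $\tau\le T$ with $2c_1\tau\le1/10$. Adding the two inequalities, we get $(\Dc^++\Dc^-)(\tau^{-1}+c_1)\ge1/5$.
\end{proof}

\begin{Corollary}\label{cor:sharp}
Suppose that $\sigma$ is elliptic and that $C(u)$ has rank $d$ for almost every $u$.
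\begin{enumerate}
\item[(1)] Let $J=1$ and $\partial_x\varphi\ne0$ almost everywhere on $I\times\R^d$. Then $\varphi$ is universal if and only if $\Sigma\equiv0$. Without common noise it is always universal.
\item[(2)] Let $\sigma^0$ be constant. The smallest $J\ge1$ for which some label-independent map $\varphi(x)$ is universal is $1$ if $\rank\sigma^0<d$, and $2$ if $\rank\sigma^0=d$. In both cases $(x_1,x_1^2)$ is universal.
\item[(3)] Let $\sigma^0=\sigma^0(u)$ and $\varphi(u,x)=S(u)x$, where the $J$ rows of $S$ are linearly independent polynomial maps. Then $\varphi$ is universal if and only if $\rank\int_IS\sigma^0\,\d\lambda<J$. For every such $\sigma^0$, a single feature of the form $s(u)x_1$ can be chosen to be universal.
\end{enumerate}
\end{Corollary}

\begin{proof}
(1) Apply Theorem \ref{thm:main} with $F(\phi)=\phi$ if $\Sigma\equiv0$, and Theorem \ref{thm:obstruction} otherwise.

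(2) For $\varphi=(x_1,x_1^2)$, take the variance $F(\phi)=\phi_2-\phi_1^2$. With $e_1$ the first basis vector of $\R^d$, we have $\Sigma=(1,2\Phi_1)^\top e_1^\top\sigma^0$ and $\gamma=2(x_1-\phi_1)C^\top e_1$. So Assumption \ref{ass:carrier} holds. If $\sigma^{0\top}e=0$ for some $e\ne0$, then $e\cdot x$ is universal by (1).

Suppose that $\rank\sigma^0=d$ and $J=1$. If $\varphi$ is not constant, then $\Sigma(\lambda\otimes\delta_x)=\partial_x\varphi(x)\sigma^0\ne0$ for some $x$, and Theorem \ref{thm:obstruction} applies. If $\varphi$ is constant, its networks are among those of the feature $x_1$, which is not universal.

(3) Here $\Sigma=\int S\sigma^0\,\d\lambda$. If it has rank $J$, use Theorem \ref{thm:obstruction}. Otherwise take $\xi\ne0$ with $\Sigma^\top\xi=0$, and $F(\phi)=\xi\cdot\phi$. Then $\gamma=C^\top S^\top\xi\ne0$ for almost every $u$. For the last claim, choose a nonzero polynomial $s$ of degree at most $d_0$ solving the $d_0$ linear equations $\int s\,e_1^\top\sigma^0\,\d\lambda=0$.
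\end{proof}

\section{Application to optimal control of non exchangeable systems}\label{sec:control}

Consider the cost
\[
\Jc(\mu,\alpha)=\E\Big[\int_0^Tf(t,U,X_t,\mu_t,\alpha_t)\,\d t+g(U,X_T,\mu_T)\Big].
\]

\begin{Assumption}\label{ass:cost}
The maps $f,g$ are Borel and bounded at $(x,\mu,a)=(0,\lambda\otimes\delta_0,0)$. Uniformly in $(t,u)$, their increments between $(x,\mu,a)$ and $(x',\mu',a')$ are at most
\[
c\,\big(1+|x|+|x'|+\|\mu\|+\|\mu'\|+|a|+|a'|\big)\big(|x-x'|+\bd(\mu,\mu')+|a-a'|\big).
\]
\end{Assumption}

By \eqref{eq:apriori} and \eqref{eq:stab},
\begin{equation}\label{eq:cost}
|\Jc(\mu,\alpha)-\Jc(\mu,\alpha')|\le c\,(1+\|\mu\|+\|\alpha\|+\|\alpha'\|)\,\|\alpha-\alpha'\| .
\end{equation}
The full-information value is
\[
v(\mu):=\inf\{\Jc(\mu,\alpha^\fa):\ \fa\text{ regular}\}\in[-\infty,\infty).
\]
Here the feedback observes the whole current law, and it is chosen separately for each initial law.

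\begin{Theorem}\label{thm:control}
Under Assumptions \ref{ass:carrier} and \ref{ass:cost}, every training measure $\rho$ satisfies
\begin{equation}\label{eq:nogap}
\inf_{a\ \mathrm{network}}\int_{\Ml}\Jc(\mu,\alpha^a)\,\rho(\d\mu)=\int_{\Ml}v(\mu)\,\rho(\d\mu).
\end{equation}
If one regular feedback attains $v$ at every point of a compact set $\Kc$, then for each $\eps>0$ some network satisfies $\Jc(\mu,\alpha^a)\le v(\mu)+\eps$ for all $\mu\in\Kc$.

Conversely, under the hypotheses of Theorem \ref{thm:obstruction}, identity \eqref{eq:nogap} fails for some costs satisfying Assumption \ref{ass:cost} and some $\rho$ carried by two points.
\end{Theorem}

Without convexity, near-optimal feedbacks for different initial laws may disagree at a law that both visit. The next lemma, proved in Appendix \ref{app:control}, merges them. It uses the agents in a small set of labels to remember which feedback was selected.

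\begin{Lemma}\label{lem:glue}
Suppose that $C$ is not almost everywhere zero. Let $\fa_1,\dots,\fa_n$ be bounded regular feedbacks, let $H_1,\dots,H_n$ be a Borel partition of $\Ml$, and let $\rho$ be a training measure. For each $\eps>0$ there is a regular feedback $\fa$ with $\sum_i\int_{H_i}\|\alpha^\fa-\alpha^{\fa_i}\|^2\,\d\rho\le\eps$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:control}]
The control of a network is a limit of controls of regular feedbacks, so $\Jc(\mu,\alpha^a)\ge v(\mu)$.

By truncation, $v$ is also the infimum over bounded regular feedbacks. Each of their costs is $\bd$-continuous in $\mu$. By the Lindel\"of property, there is a sequence $(\fa_i)$ of them with $v=\inf_i\Jc(\cdot,\alpha^{\fa_i})$. In particular $v$ is Borel, and $\int\min_{i\le n}\Jc(\cdot,\alpha^{\fa_i})\,\d\rho$ decreases to $\int v\,\d\rho$.

Fix $n$, and let $H_i$ be the set where $i$ is the first minimizing index. Assumption \ref{ass:carrier}(2) forces $C\ne0$ almost everywhere. By Lemma \ref{lem:glue} and Theorem \ref{thm:main}, there are networks $a$ for which $\sum_i\int_{H_i}\|\alpha^a-\alpha^{\fa_i}\|^2\d\rho$ is arbitrarily small. Now \eqref{eq:cost} and the Cauchy--Schwarz inequality give \eqref{eq:nogap}. The uniform statement follows directly from Theorem \ref{thm:main} and \eqref{eq:cost}.

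For the converse, take $\fa$ and $\mu^\pm$ from Theorem \ref{thm:obstruction}. Set $f=|a-\fa(\mu)|^2$, $g=0$ and $\rho=\frac12(\delta_{\mu^+}+\delta_{\mu^-})$. Then $v=0$, while the left side of \eqref{eq:nogap} is at least $c_0/2$.
\end{proof}

The function $v$ equals the value over all controls whenever some optimal control is given by a regular feedback. The following criterion, proved in Appendix \ref{app:control}, needs no regularity of optimizers and no convexity in $(x,\mu)$.

\begin{Proposition}\label{prop:open}
Let Assumption \ref{ass:cost} hold. Suppose that $d_0=0$, that $C=\mathrm{Id}$, that $\sigma=\sigma(u,x)$ is elliptic, and that $f$ is convex in $a$. Then $v(\mu)=\inf_\alpha\Jc(\mu,\alpha)$ for every $\mu\in\Ml$.
\end{Proposition}

\begin{Remark}[The Deep Graphon objective]
The branch network of \cite{MPW} receives $(\langle|x|^j,\mu_t\rangle)_{j\le J}$. For $J\ge2$ this list contains the second moment, and a network may ignore the other inputs. In the setting of Proposition \ref{prop:open}, the continuous-time, infinite-population training loss therefore has the correct infimum for each fixed $J\ge2$. This holds for every bounded graphon and every training measure, including those carried by laws that share one state marginal. It also holds for $J=1$ if the feature $|x|$, which is not $C^2$, is replaced by $x_1$ or $|x|^2$.
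\end{Remark}

\begin{Remark}[Scope]
The results are qualitative. The feedback \eqref{eq:feedback} oscillates quickly and needs a precise reading of the moment. We make no claim for a fixed time step, number of particles or network size, nor about what gradient descent finds. The pulses use the absence of control constraints. For general nonlinear features with $J\ge2$, we leave open the case where $\rank\Sigma<J$ everywhere but Assumption \ref{ass:carrier} fails.
\end{Remark}

\appendix

\section{Continuity, compactness and occupation estimates}

\begin{Lemma}\label{lem:cont}
Let $\zeta$ range over a metric space. Let $h(\zeta,u,x)$ be Borel in $u$ and continuous in $(\zeta,x)$, with $|h|\le c(1+|x|^2)$ for $\zeta$ in any compact set. Then $(\zeta,\mu)\mapsto\langle h(\zeta,\cdot),\mu\rangle$ is continuous for $\mu\in\Ml$.
\end{Lemma}

\begin{proof}
Let $(\zeta_n,\mu_n)\to(\zeta,\mu)$, and restrict $h$ to the compact set $\{\zeta_n\}_n\cup\{\zeta\}$. By Lusin's theorem for $u\mapsto h(\cdot,u,\cdot)$, the map $h$ is jointly continuous when $u$ is restricted to a closed set $I'$ with $\lambda(I\setminus I')$ as small as we wish. Extend this restriction continuously, with the same growth bound. The claim holds for the extension. The error is at most $2c\sup_n\langle1_{I\setminus I'}(1+|x|^2),\mu_n\rangle$, plus the same term for $\mu$. It is small, because the first marginal is $\lambda$ and $|x|^2$ is uniformly integrable.
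\end{proof}

\begin{Lemma}\label{lem:compact}
Let $\Kc\subset\Ml$ be compact and let $M,\eta>0$. The following hold uniformly over all solutions of \eqref{eq:state} with initial law in $\Kc$ and control satisfying \eqref{eq:energy}.
\begin{enumerate}
\item[(1)] The variables $\sup_t|X_t|^2$ and $\sup_t\|\mu_t\|^2$ are uniformly integrable.
\item[(2)] There is a compact set $\Kc'\subset\Ml$ with $\P(\mu_t\in\Kc'\text{ for all }t)\ge1-\eta$.
\item[(3)] Under Assumption \ref{ass:carrier}(2), there is a compact set $\Kc''\subset\Kc'$ such that $\E\int_0^T1_{\Kc'\setminus\Kc''}(\mu_t)\,\d t\le\eta$, and $\gamma(\cdot,\Phi(\mu))\ne0$ $\mu$-a.e. for every $\mu\in\Kc''$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Let $X^*=\sup_t|X_t|$, and let $N^*$ be the supremum norm of the martingale part of $X$. It is bounded in $L^4$. Gronwall's lemma, applied first to $\|\mu_t\|=(\E^0|X_t|^2)^{1/2}$ and then to $|X_t|$, gives
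\[
X^*\le c\,\big(1+|X_0|+\|\mu\|+N^*+(\E^0|N^*|^2)^{1/2}\big).
\]
The square of the right side is uniformly integrable, and $\sup_t\|\mu_t\|^2\le\E^0|X^*|^2$.

(2) By the de la Vall\'ee Poussin criterion, $\E\,\Xi(|X^*|^2)\le c$ for some continuous, increasing, superlinear $\Xi\ge0$. The set $\Kc'=\{\mu\in\Ml:\langle\Xi(|x|^2),\mu\rangle\le c/\eta\}$ is compact. Apply Markov's inequality to $\E^0\,\Xi(|X^*|^2)$.

(3) Put $g_r=(1-|\gamma|/r)^+$. We claim that, uniformly over the solutions,
\begin{equation}\label{eq:null}
\E\int_0^Tg_r(U,X_t,\Phi(\mu_t))\,\d t\longrightarrow0\quad\text{as }r\downarrow0 .
\end{equation}
Granting this, choose $r_j$ so that the left side is at most $\eta4^{-j}$, and put
\[
\Kc''=\{\mu\in\Kc':\langle g_{r_j}(\cdot,\Phi(\mu)),\mu\rangle\le2^{-j}\text{ for all }j\ge1\}.
\]
This set is closed by Lemma \ref{lem:cont}. The bound on the time spent outside it is Markov's inequality. The last property holds because $g_r=1$ on $\{\gamma=0\}$.

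To prove \eqref{eq:null} we may, by (1), multiply $g_r$ by a continuous cut-off in $(x,\phi)$ with compact support and values in $[0,1]$. If $\gamma(u,\cdot,\cdot)$ has no zero, the product vanishes for small $r$, depending on $u$. Since $U\sim\lambda$, this settles the first case of Assumption \ref{ass:carrier}(2).

In the elliptic case we freeze the coefficients, as in \cite{FP,DR}. Write $g^t=g_r(U,\cdot,\Phi(\mu_t))$ and let $P_s$ be the heat semigroup. For $\delta\le t$, let
\[
\tilde X_t=X_{t-\delta}+\sigma_{t-\delta}(W_t-W_{t-\delta})+\sigma^0_{t-\delta}(W^0_t-W^0_{t-\delta}),
\]
where the coefficients are evaluated along the solution. By \eqref{eq:apriori}, $\int_\delta^T\E|X_t-\tilde X_t|\,\d t\le c\delta$. Conditionally on $W^0$ and on the past at time $t-\delta$, the function $g^t$ is known and $\tilde X_t$ is Gaussian with covariance at least $c\delta\,\mathrm{Id}$. Two integrations by parts give $|\E\,\Delta P_sg^t(\tilde X_t)|\le c/\delta$. Moreover $\Delta P_sg^t$ is $cs^{-3/2}$-Lipschitz. Taking $\delta=s^{3/4}$, we obtain for $s\le\eps$
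\[
\int_{\eps^{3/4}}^T|\E\,\Delta P_sg^t(X_t)|\,\d t\le cs^{-3/4}.
\]
Integrate over $s\in(0,\eps)$, using $\partial_sP_s=\frac12\Delta P_s$ and $P_\eps g\le c\,\eps^{-d/2}\|g\|_{L^1}$. This gives
\[
\E\int_0^Tg^t(X_t)\,\d t\le c\,\eps^{1/4}+T\int_I\min\Big(1,\ c\,\eps^{-d/2}\sup_\phi\|g_r(u,\cdot,\phi)\|_{L^1}\Big)\,\d u .
\]
For almost every $u$, the supremum decreases to zero as $r\downarrow0$, by Dini's theorem. Let $r\downarrow0$ and then $\eps\downarrow0$.
\end{proof}

\begin{Lemma}\label{lem:occupation}
Let $A_0$ be a positive definite $N\times N$ matrix, $N\ge2$, and let $w$ be a Brownian motion with covariance $A_0$. There is $\eps_1>0$, depending only on $N$ and on bounds for $A_0$ and $A_0^{-1}$, with the following property. Let $\tau>0$, and let $Z$ be an It\^o process started at $0$ whose drift $b$ and diffusion matrix $A_t$ satisfy $\int_0^\tau|b_t|^2\d t\le\eps_1$ and $|A_t-A_0|\le\eps_1$ a.s. Then, for every Borel set $B$,
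\[
\Big|\E\int_0^\tau1_B(t,Z_t)\,\d t-\E\int_0^\tau1_B(t,w_t)\,\d t\Big|\le\frac\tau{10}.
\]
\end{Lemma}

\begin{proof}
This is the perturbation argument of Stroock and Varadhan \cite[Chapter 7]{SV}. By Brownian scaling we take $\tau=1$. By Girsanov's theorem and Pinsker's inequality, the drift can be removed at a cost $c\sqrt{\eps_1}$ in total variation. Both occupation measures then give mass at most $c/R^2$ to $\{|z|\ge R\}$.

Let $h\in C_c^\infty((0,1)\times\{|z|<R\})$ with $|h|\le1$, and put $H(t,z)=\E\int_t^1h(s,z+w_{s-t})\,\d s$. By It\^o's formula,
\[
\E\int_0^1h(t,Z_t)\,\d t-H(0,0)=\frac12\,\E\int_0^1(A_t-A_0):\partial_z^2H(t,Z_t)\,\d t .
\]
We use two classical bounds. Krylov's estimate states that $\E\int_0^1|k|(t,Z_t)\,\d t\le c\|k\|_{L^{N+1}}$ for a driftless It\^o process with bounded, uniformly elliptic diffusion matrix; see \cite[Theorem 2.1]{Kry}. The parabolic Calder\'on--Zygmund inequality states that $\|\partial_z^2H\|_{L^{N+1}}\le c\|h\|_{L^{N+1}}$; see \cite[Appendix]{SV}. So the right side above is at most $c_R\eps_1$ in absolute value. The total variation distance between the two occupation measures is thus at most $c\sqrt{\eps_1}+c/R^2+c_R\eps_1$. Choose $R$ large, and then $\eps_1$ small.
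\end{proof}

\section{Proofs of the control results}\label{app:control}

\subsection{Proof of Lemma \ref{lem:glue}}

Draw the initial law from $\rho$, independently of the noises, and write $\bar\P,\bar\E$ for the resulting probability and expectation. Under $\bar\P$, the label $U$ is independent of $(\mu_t)_t$. Fix $\eta\in(0,1)$.

\step{1}{A register made of agents}
Choose a unit vector $e\in\R^d$ and a Borel set $I_0$ of positive measure on which $|C(u)^\top e|$ is bounded away from zero and $\bar\E[|X_0|^2\,|\,U=u]$ is bounded. For a Borel set $S\subset I_0$ of measure $\varsigma>0$, put
\[
Y(\mu)=\varsigma^{-1}\langle1_S(u)\,e\cdot x,\mu\rangle .
\]
Take compact sets $\Kc_i\subset H_i$ of total $\rho$-mass at least $1-\eta$. There are $r>0$ and a $\Wc_2$-Lipschitz map $\iota:\Ml\to[1,n]$ equal to $i$ within distance $r$ of $\Kc_i$. Let $(\chi_i)_{i\le n}$ be a Lipschitz partition of unity on $\R$ with $\chi_i=1$ on $[i-\frac14,i+\frac14]$. Let $\vartheta:[0,T]\to[0,1]$ be continuous, equal to $0$ on $[0,\tau]$ and to $1$ on $[2\tau,T]$. For a gain $G\ge1$, define
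\begin{align*}
\zeta(t,\mu)&=(1-\vartheta(t))\,\iota(\mu)+\vartheta(t)\sum_ii\,\chi_i(Y(\mu))\ \in[1,n],\\
\fa(t,u,x,\mu)&=\begin{cases}
\sum_i\chi_i(Y(\mu))\,\fa_i(t,u,x,\mu),&u\notin S,\\[1mm]
\dfrac{C(u)^\top e}{|C(u)^\top e|^2}\,\big[G(\zeta(t,\mu)-e\cdot x)-e\cdot\beta(t,u,x,\mu)\big],&u\in S.
\end{cases}
\end{align*}
This feedback is regular. Below, $c$ is independent of $\eta,\tau,G,\varsigma$, and $c_G$ is independent of $\eta,\tau,\varsigma$.

\step{2}{The register is cheap}
We have $|\fa|\le c$ off $S$, and $|\fa|\le c_G(1+|x|+\|\mu\|)$ on $S$. Gronwall's lemma gives first $\bar\E\sup_t\|\mu_t\|^2\le c_G$, and then $\bar\E[1_S(U)\sup_t|X_t|^2]\le c_G\varsigma$. Hence
\begin{equation}\label{eq:cheap}
\bar\E\Big[1_S(U)\int_0^T(1+|\alpha_t^\fa|^2)\,\d t\Big]\le c_G\varsigma\le\eta,
\end{equation}
provided $\varsigma$ is chosen small after $G$. Then $\bar\E\int_0^T|\alpha^\fa_t|^2\d t\le c$, and \eqref{eq:apriori} gives
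\[
\bar\E\sup_{t\le2\tau}\Wc_2(\mu_t,\mu_0)^2\le c\tau .
\]

\step{3}{The register is reliable}
The process $Y_t=Y(\mu_t)$ satisfies $\bar\E Y_0^2\le c$ and $\d Y_t=G(\zeta_t-Y_t)\,\d t+\d N_t$. Here $\zeta_t=\zeta(t,\mu_t)$, and $N$ is a martingale with volatility at most $\|\sigma^0\|_\infty$. Therefore
\begin{equation}\label{eq:register}
Y_t-i=e^{-Gt}(Y_0-i)+\int_0^tGe^{-G(t-s)}(\zeta_s-i)\,\d s+N_t^G,
\end{equation}
where $N_t^G=e^{-Gt}N_t+\int_0^tGe^{-G(t-s)}(N_t-N_s)\,\d s$. The $\frac13$-H\"older seminorm of $N$ has expectation at most $c$, so $\bar\E\sup_t|N_t^G|\le cG^{-1/3}$.

Choose $\tau\le\eta$ small, then $G$ large, then $\varsigma$ as in \eqref{eq:cheap}. With probability at least $1-2\eta$, there is then an $i$ such that
\[
\mu_0\in\Kc_i,\qquad\sup_{t\le2\tau}\Wc_2(\mu_t,\mu_0)\le r,\qquad e^{-G\tau}|Y_0-i|+\sup_t|N_t^G|\le\tfrac15 .
\]
On this event $\zeta_t=i$ on $[0,\tau]$, and afterwards as long as $|Y_t-i|\le\frac14$. By \eqref{eq:register} and continuity, $|Y_t-i|\le\frac15$ on all of $[\tau,T]$. So the agents outside $S$ play $\fa_i$ on $[\tau,T]$. With \eqref{eq:cheap}, this yields $\sum_i\int_{H_i}\Dc_{\fa_i}(\mu,\alpha^\fa)\,\rho(\d\mu)\le c\eta$. We conclude by \eqref{eq:defect}. \qed

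\subsection{Proof of Proposition \ref{prop:open}}

By \eqref{eq:cost}, it suffices to show that $v(\mu)\le\Jc(\mu,\alpha)$ for a bounded control $\alpha$. Its flow $(\mu_t)$ is deterministic. Put $\bar a(t,u,x)=\E[\alpha_t\,|\,U=u,X_t=x]$.

The mimicking theorem \cite[Corollary 3.7]{BS} states that an It\^o process with integrable drift and diffusion matrix has the same time marginals as some weak solution of the equation whose drift and diffusion matrix are their conditional expectations given the current state. Applied to $(U,X)$, it gives a weak solution of
\[
\d\bar X_t=[\beta(t,U,\bar X_t,\mu_t)+\bar a(t,U,\bar X_t)]\,\d t+\sigma(U,\bar X_t)\,\d W_t,\qquad(U,\bar X_t)\sim\mu_t .
\]
By Jensen's inequality, its cost is at most $\Jc(\mu,\alpha)$.

Take uniformly bounded Lipschitz maps $a_n(t,u,x)$ converging to $\bar a$ in $L^2(\d t\,\mu_t)$. Let $X^n$ solve the same equation with $a_n$ in place of $\bar a$, keeping the flow $(\mu_t)$ frozen. This equation has a unique law. By Girsanov's theorem, the relative entropy of the law of $(U,\bar X)$ with respect to that of $(U,X^n)$ is at most $c\int_0^T|\bar a-a_n|^2_{\mu_t}\,\d t$, which tends to zero.

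By Pinsker's inequality, we can couple the two processes with the same label so that $\P(X^n\ne\bar X)\to0$. Uniform integrability, as in Lemma \ref{lem:compact}(1), gives $\E\sup_t|X_t^n-\bar X_t|^2\to0$. Moreover $a_n(t,U,X^n_t)\to\bar a(t,U,\bar X_t)$ in $L^2(\d t\otimes\P)$.

Finally, $X^n$ is the closed loop of the regular feedback
\[
\fa_n(t,u,x,\nu)=a_n(t,u,x)+\beta(t,u,x,\mu_t)-\beta(t,u,x,\nu).
\]
Along that closed loop, the difference of the last two terms is at most $c\,(\E|X_t^n-\bar X_t|^2)^{1/2}$. By Assumption \ref{ass:cost}, $\Jc(\mu,\alpha^{\fa_n})$ converges to the cost of $\bar X$. \qed

\end{document}
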